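\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\QM}{\operatorname{QM}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\D}{\mathcal{D}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Sums of squares versus nonnegative multipliers]
{Sums of Squares versus Nonnegative Multipliers\\
in Positivstellens\"atze with Universal Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K$ consist of the $x\in\R^n$ that satisfy polynomial inequalities
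$g_j(x,y)\ge0$ for all $y$ in the support of a measure $\nu$ on $\R^m$.
Under an archimedean hypothesis and Carleman's condition on $\nu$, Hu, Klep and
Nie proved that every polynomial positive on $K$ arises by integrating the
constraints against sum-of-squares (SOS) multipliers. We study how far the
condition on $\nu$ can be relaxed. Put $w=1+\|y\|^2$, and call $\nu$ totally
determinate if every $w^k\nu$ is determined by its moments.

First, for totally determinate $\nu$, the archimedean Positivstellensatz holds
with nonnegative polynomial multipliers $\tau$ such that $w^r\tau$ is SOS for
some $r$.

Second, as our main result, we show that these denominators can be
indispensable arbitrarily close to Carleman's condition. For every $m\ge2$ and
every log-convex sequence violating that condition, we construct a totally
determinate measure, with a smooth positive density on $\R^m$ and moments bounded
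by the sequence, for which SOS multipliers do not suffice. No fixed $r$ suffices
either, and the associated moment criterion and Moment-SOS hierarchy fail.

Third, for every $m\ge2$ and $k\ge1$, we construct a measure with a smooth positive
density that is both totally determinate and ultradeterminate, for which the
SOS Positivstellensatz holds for all constraints of degree at most $2k$ in $y$
but fails in degree $2k+2$. In this example the growth of the moments is not
controlled.
\end{abstract}

\maketitle

\section{Introduction}

Hilbert showed that nonnegative polynomials in two or more variables need not be
sums of squares. In archimedean Positivstellens\"atze this distinction usually
affects the degree of a certificate for a strictly positive polynomial, but not
its existence. This paper shows that with universal quantifiers it can affect
existence too.

Let $\nu\ne0$ be a nonnegative Borel measure on $\R^m$ with finite moments and
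support $Q$. Let $g=(g_1,\ldots,g_s)$ be polynomials in
$x=(x_1,\ldots,x_n)$ and $y=(y_1,\ldots,y_m)$, and put $g_0=1$. Consider
\begin{equation}\label{eq:K}
K=\{x\in\R^n : g_1(x,y)\ge0,\ldots,g_s(x,y)\ge0\ \ \forall y\in Q\}
\end{equation}
and the quadratic module $\QM[g,\nu]$ of all polynomials
\begin{equation}\label{eq:cert}
\sum_{j=0}^s\int\tau_j(x,y)g_j(x,y)\dd\nu(y)
\end{equation}
with sum-of-squares (SOS) multipliers $\tau_j$. Hu, Klep and Nie
\cite[Theorem~3.4]{HKN} proved that an archimedean $\QM[g,\nu]$ contains every
polynomial positive on $K$, provided that $\nu$ satisfies Carleman's condition
\begin{equation}\label{eq:Carleman}
\sum_{d\ge1}\Big(\int y_i^{2d}\dd\nu\Big)^{-1/(2d)}=\infty,
\qquad i=1,\ldots,m.
\end{equation}
From this they derived a solution of the $K$-moment problem and a convergent
hierarchy for semi-infinite optimization. Guo and Wang \cite{GW} extended the
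theorem to polynomial matrices, again under \eqref{eq:Carleman}. The underlying
test for nonnegativity on $Q$ is due to Lasserre \cite{Las}.

Some hypothesis on $\nu$ is needed. Slot and Wiedmer \cite{SW} showed that
Lasserre's test fails for the densities $\exp(-\sum_i|y_i|^\alpha)$ with
$0<\alpha<1$. These measures are not determined by their moments. The failure
already occurs for $m=1$, so it is not caused by the gap between SOS and
nonnegative polynomials. Since \eqref{eq:Carleman} is best known as a criterion
for determinacy, one may hope to replace it by determinacy of $\nu$ and of its
polynomial multiples. One might also add a smoothness assumption, a moment
bound slightly weaker than \eqref{eq:Carleman}, or density of the polynomials
in $L^2(\nu)$. The last property is not automatic: Berg and Thill \cite{BT}
found determinate measures, concentrated on countably many spheres, that lack it.

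\subsection*{Contributions}
Write $w(y)=1+\|y\|^2$. We call $\nu$ \emph{totally determinate} if $w^k\nu$ is
determinate for every $k\in\N$. Condition \eqref{eq:Carleman} implies this.

Our first result says that the hope is justified if denominators are allowed.
Let $\QM^{(r)}[g,\nu]$ be the set of polynomials \eqref{eq:cert} in which each
$\tau_j$ is a polynomial with $w^r\tau_j$ SOS, and let $\QM^{(\infty)}[g,\nu]$ be
the union over $r\in\N$. Theorem~\ref{thm:pos} gives the archimedean
Positivstellensatz for $\QM^{(\infty)}[g,\nu]$ whenever $\nu$ is totally
determinate. It is a short consequence of classical theorems.

Our second and main result, Theorem~\ref{thm:main}, says that for SOS multipliers
the hope fails at the earliest possible point. Let $m\ge2$, and let $(M_d)$ be
any positive log-convex sequence with $M_0=1$ and $\sum M_d^{-1/(2d)}<\infty$.
We construct a totally determinate $\nu$ with a smooth positive density on
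$\R^m$ and $\int y_i^{2d}\dd\nu\le M_d$, for which the Positivstellensatz fails
for $\QM[g,\nu]$, and indeed for each $\QM^{(r)}[g,\nu]$ with $r$ finite. It fails
already for
\[
n=1,\qquad g=(\|y\|^2-x,\ 1-x^2).
\]
For instance, one can arrange $\nu(\|y\|>t)\le\exp(-ct/\log^2t)$ for large $t$,
whereas the bound $\exp(-ct/\log t)$ implies \eqref{eq:Carleman}. We know of no
earlier measure in the literature that separates SOS from nonnegative
multipliers in this way, even without conditions on density or growth.

Our third result, Theorem~\ref{thm:ultra}, concerns density of polynomials. For
$m\ge2$ and $k\in\N$ we construct a totally determinate $\nu$ with a smooth
positive density such that the polynomials are dense in $L^2(w^k\nu)$. The SOS
Positivstellensatz then holds when $\deg_y g\le2k$, yet it fails for a constraint
of degree $2k+2$. Thus ultradeterminacy, the strongest of the notions of
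determinacy in \cite{Fug,PS}, does not help. No moment bound is claimed here.

Both constructions start from Robinson's nonnegative sextic \cite{Rob}, whose
zeros lie on no cubic. Substituting Chebyshev polynomials, a device used by Choi,
Lam and Reznick \cite{CLR} to produce many real zeros, gives a nonnegative
polynomial of degree at most $6N$ with a set of zeros on which no nonzero square
of degree below $8N$ vanishes. We place mass near these zeros at infinitely many
scales. The gap between $6N$ and $8N$ is proportional to the degree, and this
leaves room for any decay that violates Carleman's condition.

Section~\ref{sc:pre} collects background. Section~\ref{sc:pos} gives sufficient
conditions for the Positivstellensatz and an obstruction to it. The two
constructions are in Sections~\ref{sc:main} and~\ref{sc:ultra}.
Section~\ref{sc:mom} treats moment problems and semi-infinite optimization, and
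Section~\ref{sc:con} lists open questions.

\section{Preliminaries}\label{sc:pre}

\subsection{Notation}
We write $\|y\|$ for the Euclidean norm and $|z|=\max_i|z_i|$ for $z\in\C^m$.
For a multiindex $\alpha$, the symbol $|\alpha|$ is the sum of its entries.
Polynomials have real coefficients, and $\R[y]_d$ is the space of those of degree
at most $d$. For $q=\sum q_\alpha y^\alpha$ put
\[
\|q\|_\rho=\max\{|q(z)| : z\in\C^m,\ |z|\le\rho\}.
\]
Measures are nonnegative Borel measures with finite moments.

\subsection{Quadratic modules}
The sets $\QM[g,\nu]=\QM^{(0)}[g,\nu]\subseteq\QM^{(1)}[g,\nu]\subseteq\cdots$
and their union are quadratic modules of polynomials nonnegative on $K$.
The \emph{positivity domain} of a quadratic module $\mathcal M\subseteq\R[x]$ is
\[
\D(\mathcal M)=\{x\in\R^n : f(x)\ge0\ \ \forall f\in\mathcal M\}.
\]
The module is \emph{archimedean} if it contains $c-\|x\|^2$ for some $c>0$.
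We use two classical theorems.
\begin{itemize}
\item (Jacobi \cite{Jac}; see \cite[Theorem 5.4.4]{Mar}.) An archimedean
quadratic module $\mathcal M$ contains every polynomial positive on
$\D(\mathcal M)$.
\item (Reznick \cite{Rez}.) A positive definite form becomes SOS when multiplied
by a sufficiently high power of the sum of the squares of the variables.
\end{itemize}

\subsection{Determinacy}
A measure is \emph{determinate} if no other measure on $\R^m$ has the same
moments. Measures satisfying \eqref{eq:Carleman}, in particular those that
integrate $e^{|y|}$, are totally determinate \cite[Chapter~14]{Sch}. If
$\nu\le\theta$ and $\theta$ is determinate, then so is $\nu$: add $\theta-\nu$ to
any measure with the moments of $\nu$. A measure $\nu$ is
\emph{ultradeterminate} if $\R[y]$ is dense in $L^2(w\nu)$. This implies strong
and strict determinacy \cite{Fug,PS}.

\begin{lemma}\label{lem:comp}
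Let $\theta$ be determinate. If $\int u\dd\mu\le\int u\dd\theta$ for every
polynomial $u\ge0$ on $\R^m$, then $\mu\le\theta$.
\end{lemma}

\begin{proof}
By the Riesz--Haviland theorem, a linear functional that is nonnegative on all
nonnegative polynomials is given by a measure. So there is a measure $\eta$ such
that $\mu+\eta$ has the moments of $\theta$. Hence $\mu+\eta=\theta$.
\end{proof}

We say that $\theta$ has \emph{bounded evaluations} if for every $R>0$ there is a
constant $C_R$ such that
\begin{equation}\label{eq:bpe}
q(y)^2\le C_R\int q^2\dd\theta\qquad\text{for all } q\in\R[y],\ y\in[-R,R]^m .
\end{equation}

\section{Positivstellens\"atze beyond Carleman's condition}\label{sc:pos}

\subsection{Sufficient conditions}

\begin{theorem}\label{thm:pos}
Let $K$ be as in \eqref{eq:K}, let $\QM[g,\nu]$ be archimedean, and let
$f\in\R[x]$ be positive on $K$.
\begin{enumerate}[(i)]
\item If $\nu$ is totally determinate, then $f\in\QM^{(\infty)}[g,\nu]$.
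\item If $\R[y]$ is dense in $L^2(w^k\nu)$ and $\deg_yg_j\le2k$ for all $j$, then
$f\in\QM[g,\nu]$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Jacobi's theorem it suffices to exclude each $\hat x\notin K$ from the
positivity domain. For some $j$, the polynomial $p=g_j(\hat x,\cdot)$ is negative
on a ball of positive $\nu$-measure. We need an admissible multiplier
$u\in\R[y]$ with $\int up\dd\nu<0$.

(i) Choose $C,k$ with $|p|\le Cw^k$. Suppose that $\int up\dd\nu\ge0$ for all
polynomials $u\ge0$. Lemma~\ref{lem:comp} then gives $(Cw^k-p)\nu\le Cw^k\nu$,
which is false on the ball. Hence $\int up\dd\nu<0$ for some polynomial $u\ge0$.
The inequality persists for $u+\varepsilon w^d$, where $2d\ge\deg u$ and
$\varepsilon>0$ is small. The homogenization of this polynomial is positive
definite, so $w^r(u+\varepsilon w^d)$ is SOS for some $r$ by Reznick's theorem.

(ii) Let polynomials $q_i$ tend to the indicator function of the ball in
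$L^2(w^k\nu)$. Since $|p|\le Cw^k$, we have $\int q_i^2p\dd\nu<0$ for large $i$.
\end{proof}

\begin{remark}\label{rem:one}
If $m=1$, the polynomial $u$ in the proof of (i) is SOS. Total determinacy then
gives $f\in\QM[g,\nu]$, so the assumption $m\ge2$ in our constructions is
necessary.
\end{remark}

\subsection{An obstruction}

Fix $\kappa\in\N$ and $x^*\in K$.

\begin{assum}\label{ass:coer}
There are $c,R>0$ such that each of $g_1,\ldots,g_s$ either is independent of $y$
and positive at $x^*$, or satisfies $g_j(x,y)\ge c\,w(y)^\kappa$ for all $x$ near
$x^*$ and all $|y|\ge R$.
\end{assum}

\begin{prop}\label{prop:obs}
Let $\nu$ have a positive density on $\R^m$, and let $w^\kappa\nu$ have bounded
evaluations. Under Assumption~\ref{ass:coer}, the point $x^*$ lies in the interior
of $\D(\QM[g,\nu])$.
\end{prop}

\begin{proof}
We must show that $\int q^2g_j(x,\cdot)\dd\nu\ge0$ for all $q\in\R[y]$ and all $x$
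in a fixed neighborhood of $x^*$. Only constraints of the second kind need an
argument. Put $\theta=w^\kappa\nu$ and $\psi=g_j/w^\kappa$. The function
$\psi(x^*,\cdot)$ is nonnegative, and its zero set is Lebesgue null. So for some
$\varepsilon\in(0,c)$, the set
\[
E=\{y : |y|\le R,\ \psi(x^*,y)\le2\varepsilon\}
\]
satisfies $C_R\,\theta(E)\le1/2$. By \eqref{eq:bpe}, at most half of the mass of
$q^2\theta$ lies in $E$. For $x$ near $x^*$ we have $\psi(x,\cdot)\ge-\varepsilon$
on $E$ and $\psi(x,\cdot)\ge\varepsilon$ off $E$. Therefore
$\int q^2\psi(x,\cdot)\dd\theta\ge0$.
\end{proof}

\begin{example}\label{ex:g}
Let $n=1$, $Q=\R^m$, $k\in\N$ and
\begin{equation}\label{eq:gk}
g^{[k]}=\big(w(y)^{k+1}-1-x,\ \ 1-x^2\big).
\end{equation}
Then $K=[-1,0]$, and $\QM[g^{[k]},\nu]$ is archimedean. Assumption~\ref{ass:coer}
holds at $x^*=0$ for each $\kappa\le k+1$. If $\nu$ is as in
Proposition~\ref{prop:obs} for such a $\kappa$, the positivity domain contains some
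$t>0$. The polynomial $t/2-x$ is then positive on $K$ but does not belong to
$\QM[g^{[k]},\nu]$.
\end{example}

\section{Measures close to Carleman's condition}\label{sc:main}

\begin{theorem}\label{thm:main}
Let $m\ge2$, and let $(M_d)_{d\ge0}$ be positive numbers with
\[
M_0=1,\qquad M_d^2\le M_{d-1}M_{d+1}\ \ (d\ge1),\qquad
\sum_{d\ge1}M_d^{-1/(2d)}<\infty .
\]
There is a measure $\nu$ with a positive $C^\infty$ density on $\R^m$ such that
\begin{enumerate}[(i)]
\item $\int|y|^{2d}\dd\nu\le M_d$ for every $d\in\N$;
\item $\nu$ is totally determinate;
\item $w^{-r}\nu$ has bounded evaluations for every $r\in\N$.
\end{enumerate}
Consequently, for $g=(\|y\|^2-x,\,1-x^2)$ and every $r\in\N$, some linear
polynomial that is positive on $K$ belongs to $\QM^{(\infty)}[g,\nu]$ but not to
$\QM^{(r)}[g,\nu]$.
\end{theorem}

The last assertion follows from Theorem~\ref{thm:pos}(i) and from
Example~\ref{ex:g}, applied to $w^{-r}\nu$ with $k=\kappa=0$, because
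$\QM^{(r)}[g,\nu]\subseteq\QM[g,w^{-r}\nu]$. Together with
\cite[Theorem~3.4]{HKN}, the theorem gives an exact threshold.

\begin{corollary}\label{cor:sharp}
Let $m\ge2$, and let $(M_d)$ be a positive log-convex sequence with $M_0=1$.
The following are equivalent:
\begin{enumerate}[(i)]
\item $\sum_{d\ge1}M_d^{-1/(2d)}=\infty$;
\item for every totally determinate $\nu$ with a positive $C^\infty$ density on
$\R^m$ and $\int|y|^{2d}\dd\nu\le M_d$ for all $d$, every archimedean
$\QM[g,\nu]$ contains all polynomials positive on $K$.
\end{enumerate}
\end{corollary}

The rest of this section constructs $\nu$.

\subsection{Nonnegative polynomials with large zero sets}

Robinson's form
\[
F(a,b,c)=a^6+b^6+c^6-a^4(b^2+c^2)-b^4(a^2+c^2)-c^4(a^2+b^2)+3a^2b^2c^2
\]
is nonnegative by Schur's inequality. It vanishes at $(1,\pm1,0)$ and at the
eight points $(i,j,1)$ with $(i,j)\in\{-1,0,1\}^2\setminus\{(0,0)\}$.

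No nonzero cubic form vanishes at these ten points. To see this, set $c=1$ and
reduce such a cubic modulo $a^3-a$ and $b^3-b$. The remainder has degree at most
two in each variable and vanishes at the eight grid points, so it is a multiple
of $(a^2-1)(b^2-1)$. Its total degree is at most three, so it is zero. The cubic
is therefore $\lambda_1a(a^2-c^2)+\lambda_2b(b^2-c^2)$, and the points
$(1,\pm1,0)$ force $\lambda_1=\lambda_2=0$.

Define $H(y)=F(y_1,y_2,1-3y_1-6y_2)$ on $\R^m$. Then $H\ge0$, $H(0)=1$ and
$\deg H\le6$. At each of the ten points, $|3a+6b+c|$ lies between $2$ and $10$.
Dividing by $3a+6b+c$ thus gives ten zeros of $H$ in the $(y_1,y_2)$-plane that
lie on no cubic. Let $\Gamma\subseteq\R^m$ be the product of this set with
$\{\pm\frac14,\pm\frac12\}^{m-2}$. Then $H$ vanishes on $\Gamma$, and
$\frac1{10}\le|v|\le\frac12$ for $v\in\Gamma$. Evaluation on $\Gamma$ is injective
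on $\R[y]_3$, so there are $\ell_v\in\R[y]_3$ with
\begin{equation}\label{eq:cubic}
h=\sum_{v\in\Gamma}h(v)\,\ell_v\qquad\text{for all }h\in\R[y]_3 .
\end{equation}

For odd $N$ let $S_N(t)=\sin(N\arcsin t)$. Up to sign, this is the Chebyshev
polynomial of degree $N$. It satisfies
\begin{equation}\label{eq:cheb}
|S_N(t)|\le\min(1,N|t|)\ \text{ on }[-1,1],\qquad
|S_N(t)|\le(2|t|)^N\ \text{ on }\R\setminus[-1,1].
\end{equation}
It is odd, and its coefficient at $t^{2l+1}$ is
$(-1)^lN\prod_{i=1}^l\big(N^2-(2i-1)^2\big)/(2l+1)!$. So its coefficients are
dominated in absolute value by those of $\sinh(Nt)$. For $\zeta\in\C$ and
$\xi=N|\zeta|$ this gives
\begin{equation}\label{eq:sinh}
|S_N(\zeta)|\le e^\xi-1,\qquad |S_N'(\zeta)|\le Ne^\xi,\qquad
\Big|\frac{S_N(\zeta)}{N\zeta}-1\Big|\le\frac{\sinh\xi}{\xi}-1 .
\end{equation}
We apply $S_N$ to vectors coordinatewise and set
\[
H_N=H\circ S_N,\qquad Z_N=\{y\in\R^m : S_N(y)\in\Gamma\}.
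\]
For real $a$ with $|a|\le\frac12$, the polynomial $S_N-a$ has $N$ simple roots in
$(-1,1)$. Hence $Z_N$ is a finite subset of $(-1,1)^m$. The polynomial $H_N$ is
nonnegative, has degree at most $6N$, vanishes on $Z_N$, and equals $1$ at the
origin.

\begin{lemma}\label{lem:rob}
There is $A\ge2$, depending only on $m$, such that for every odd $N$:
\begin{enumerate}[(a)]
\item $H_N(y)\le\big(A\max(1,|y|)^3\big)^{2N}$ and $|H_N(y)-1|\le e^{AN|y|}-1$
for $y\in\R^m$;
\item $|y|\ge1/(10N)$ on $Z_N$, and $\sum_{y\in Z_N}|y|^{-m-1}\le AN^{m+1}$;
\item if $\deg q<4N$, then $|q(z)|\le Ae^{AN|z|}\sum_{y\in Z_N}|q(y)|$ for
$z\in\C^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For some $C\ge1$ we have $H(u)\le C\max(1,|u|)^6$ and
$|H(u)-1|\le(1+C|u|)^6-1$. Now use \eqref{eq:cheb}, \eqref{eq:sinh} and the
inequality $1+C(e^\xi-1)\le e^{C\xi}$.

(b) The first claim follows from \eqref{eq:cheb}. The function $\sin(N\phi)$ is
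strictly monotone on consecutive intervals of length $\pi/N$, and
$2\arcsin t\le\pi t$ on $[0,1]$. So $S_N-a$ has at most $Nt+2$ roots in $[-t,t]$,
and $Z_N$ has at most $\#\Gamma\cdot(Nt+2)^m$ points with $|y|\le t$. Summing over
the shells $2^i\le10N|y|<2^{i+1}$ gives the second claim.

(c) For a root $t$ of $S_N-a$, where $|a|\le\frac12$, the Lagrange polynomial is
\[
\lambda_t(\zeta)=\frac{S_N(\zeta)-a}{S_N'(t)(\zeta-t)},\qquad\text{and}\qquad
|S_N'(t)|=N\sqrt{\frac{1-a^2}{1-t^2}}\ge\frac N2 .
\]
We have $|\lambda_t(\zeta)|\le6e^{N|\zeta|}$ on $\C$. This follows from the first
bound in \eqref{eq:sinh} when $|\zeta-t|\ge1/N$, and from the second otherwise.
It therefore suffices to prove the identity
\begin{equation}\label{eq:interp}
q(z)=\sum_{v\in\Gamma}\ell_v(S_N(z))\sum_{y:\,S_N(y)=v}q(y)
\prod_{i=1}^m\lambda_{y_i}(z_i).
\end{equation}
Let $q=z^\alpha S_N(z)^\beta$ with all $\alpha_i<N$ and $|\beta|\le3$. The inner
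sum is $v^\beta z^\alpha$ by tensor product interpolation, so \eqref{eq:interp}
follows from \eqref{eq:cubic}. The top-degree part of this $q$ is a nonzero
multiple of $z^{\alpha+N\beta}$, and every monomial of degree below $4N$ has that
form. Induction on the degree gives \eqref{eq:interp} whenever $\deg q<4N$.
\end{proof}

\subsection{A weighted sampling inequality}

By a \emph{weight} we mean a function
\[
U(t)=\prod_l\max(1,t/b_l),\qquad t\ge0,
\]
given by a finite or infinite list of numbers $b_l>0$ with $\sum1/b_l<\infty$. Put
$T_U(\rho)=\sum_l1/\max(b_l,\rho)$. Dominated convergence gives
\begin{equation}\label{eq:weight}
T_U(\rho)\to0\quad\text{and}\quad\rho^{-1}\log U(\rho)\to0
\qquad\text{as }\rho\to\infty .
\end{equation}
The next lemma uses spare degree to absorb a weight. Its auxiliary polynomial is
an analogue of the products of factors $\sin(at)/(at)$ familiar from the
Denjoy--Carleman theorem; see \cite{Koo}.

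\begin{lemma}\label{lem:samp}
Let $N$ be odd, $\rho,R>0$, and let $U$ be a weight. If $q\ne0$ and
$\deg q+3mR\,T_U(\rho)<4N$, then
\[
\|q\|_\rho\le A\,e^{(A+4)N\rho/R}\,U(3\rho)\sum_{y\in RZ_N}\frac{|q(y)|}{U(|y|)} .
\]
\end{lemma}

\begin{proof}
Put $b_l'=\max(b_l,3\rho)$. For each of the finitely many $l$ with $b_l'<R$, choose
an odd integer $k_l$ with $R/b_l'\le k_l\le3R/b_l'$. Define the polynomial
\[
\Phi(z)=\prod_{l:\,b_l'<R}\ \prod_{i=1}^m\frac{S_{k_l}(z_i/R)}{k_lz_i/R}.
\]
Its degree is at most $m\sum k_l\le3mR\,T_U(\rho)$, so $\deg(\Phi q)<4N$.

For real $y$ with $|y|\le R$, \eqref{eq:cheb} gives
$|\Phi(y)|\le\prod_l\min(1,b_l'/|y|)$. The product may be taken over all $l$,
since the added factors equal $1$. As
$\max(1,t/b_l)\le\max(1,3\rho/b_l)\max(1,t/b_l')$, we obtain
\[
|\Phi(y)|\le U(3\rho)/U(|y|).
\]

For complex $z$ with $|z|\le\rho$, each number $\xi=k_l|z_i|/R$ is at most $1$. By
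\eqref{eq:sinh}, the corresponding factor of $\Phi$ has modulus at least
$2-\sinh(\xi)/\xi\ge1-\xi/2\ge e^{-\xi}$. Hence
\[
|\Phi(z)|\ge\exp\Big(-m\sum k_l\,\rho/R\Big)\ge e^{-4N\rho/R}.
\]
Apply Lemma~\ref{lem:rob}(c) to $z\mapsto(\Phi q)(Rz)$ and insert these two bounds.
\end{proof}

\subsection{The measure}

The numbers $a_d=(M_d/M_{d-1})^{1/2}$ are nondecreasing, so
$a_d\ge M_d^{1/(2d)}$ and $\sum1/a_d<\infty$. Thus
\[
W(t)=\prod_{d\ge1}\max(1,2t/a_d)
\]
is a weight. It satisfies
\begin{equation}\label{eq:W}
t^{2d}\le M_d\,W(t/2)^2\qquad(t\ge0,\ d\in\N).
\end{equation}
In particular, $W$ grows faster than every polynomial. Fix the constants
\[
\Lambda=25m,\qquad B=27Ae^{(A+4)\Lambda},\qquad L=4B^2,\qquad
\delta_j=\tfrac1{20}(\Lambda/L)^{j-1}\quad(j\ge1).
\]
Since $L\ge2\Lambda$, we have $\delta_j\le2^{-j}$.

We choose odd integers $N_1,N_2,\ldots$ recursively and put $R_j=N_j/\delta_j$.
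Given $N_1,\ldots,N_{j-1}$, define
\begin{align*}
P_j(t)&=\prod_{i<j}\big(A\max(1,t/R_i)^3\big)^{N_i},\\
U_j(t)&=\max(1,t)^{m+1}\,W(t)^3\prod_{i<j}\max(1,t/R_i)^{3N_i}.
\end{align*}
The function $U_j$ is a weight that does not depend on $N_j$. By
\eqref{eq:weight}, we can take $N_j$ so large that, with $N_0=0$,
\begin{gather}
N_j\ge\max(\Lambda N_{j-1},1/\delta_j),\qquad
T_{U_j}(LR_j)\le\delta_j/L,\label{eq:N1}\\
6A^{2+N_1+\cdots+N_{j-1}}\,U_j(3LR_j)\le2^{N_j}.\label{eq:N2}
\end{gather}
The first inequality implies $R_j\le N_j^2$ and $LR_j\le R_{j+1}$.

Put $Y_j=R_jZ_{N_j}$ and $h_j(y)=H_{N_j}(y/R_j)$. By Lemma~\ref{lem:rob}(b),
\begin{equation}\label{eq:Y}
2\le\frac1{10\delta_j}\le|y|<R_j\ \text{ on }Y_j,\qquad
\sum_{y\in Y_j}|y|^{-m-1}\le A2^{-j}.
\end{equation}
Consequently,
\begin{equation}\label{eq:sum}
\sum_j\sum_{y\in Y_j}|y|^k/W(|y|)<\infty\qquad\text{for every }k\in\N .
\end{equation}
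Since $h_j$ vanishes on the finite set $Y_j$, there is a positive
$\varepsilon_j\le m^{-1}L^{-7N_j/2}$ such that, for $y\in Y_j$ and real $y'$ with
$|y'-y|\le\varepsilon_j$,
\begin{equation}\label{eq:eps}
P_j(|y'|)\le2P_j(|y|),\qquad h_j(y')\le e^{-(A+1)|y'|}.
\end{equation}
Let $\beta_{j,y}$ be a probability measure with a $C^\infty$ density supported in
this cube around $y$. Note that $|y'|\le2|y|$ on its support. Let $\nu_0$ have
density $e^{-\|y\|^2}$, and set
\begin{equation}\label{eq:nu}
\nu=\nu_0+\sum_{j\ge1}\sum_{y\in Y_j}\frac{\beta_{j,y}}{W(|y|)^4P_j(|y|)^2}.
\end{equation}
The sum is locally finite by \eqref{eq:Y}, so $\nu$ has a positive $C^\infty$
density.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The integral $\int W(|y|/2)^2\dd\nu$ is finite by \eqref{eq:weight} and
\eqref{eq:sum}. After dividing $\nu$ by it, \eqref{eq:W} gives (i). This rescaling
does not affect (ii) or (iii), which we prove for \eqref{eq:nu}.
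\end{proof}

\subsection{Total determinacy}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $J\ge I\ge1$ consider the nonnegative polynomials $G_{I,J}=h_I\cdots h_J$. By
Lemma~\ref{lem:rob}(a), $|h_i(y)-1|\le e^{A\delta_i|y|}-1$. Hence every product of
distinct $h_i$ is at most $e^{A|y|}$. Moreover, $G_{I,J}$ converges locally
uniformly to a function $G_I$ as $J\to\infty$, and $G_I\to1$ locally uniformly as
$I\to\infty$.

Fix $I$. Let $j\ge I$, $y\in Y_j$ and $y'\in\supp\beta_{j,y}$. By
Lemma~\ref{lem:rob}(a) and \eqref{eq:eps},
\begin{equation}\label{eq:G}
G_{I,J}(y')\le
\begin{cases}
P_j(|y'|)^2\le4P_j(|y|)^2, & J<j,\\
h_j(y')e^{A|y'|}\le e^{-|y'|}, & J\ge j .
\end{cases}
\end{equation}
The terms of \eqref{eq:nu} with $j<I$ have compact support, and $\nu_0$ integrates
every exponential $e^{C|y|}$. So \eqref{eq:G} and \eqref{eq:sum} show that, for
every $k$,
\begin{equation}\label{eq:dom}
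\int w^k\sup_{J\ge I}G_{I,J}\dd\nu<\infty,\qquad
\int e^{|y|}w^kG_I\dd\nu<\infty .
\end{equation}

Now let $\mu$ have the same moments as $\theta=w^k\nu$, and let $u\ge0$ be a
polynomial. Fatou's lemma and dominated convergence give
\[
\int uG_I\dd\mu\le\liminf_J\int uG_{I,J}\dd\mu
=\lim_J\int uG_{I,J}\dd\theta=\int uG_I\dd\theta .
\]
The measure $G_I\theta$ is determinate by the second bound in \eqref{eq:dom}.
Lemma~\ref{lem:comp} yields $G_I\mu\le G_I\theta$. Letting $I\to\infty$ on compact
sets gives $\mu\le\theta$. The total masses agree, so $\mu=\theta$.
\end{proof}

\subsection{Bounded evaluations}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
For each $r$ there is $C$ such that $w^r\le CW(|y|)^2$ on $\supp\beta_{j,y}$, for
all $j$ and $y\in Y_j$. Thus $\int q^2w^{-r}\dd\nu\le1/C$ implies
\begin{equation}\label{eq:hyp}
\int q^2\dd\beta_{j,y}\le W(|y|)^6P_j(|y|)^2\qquad(j\ge1,\ y\in Y_j).
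\end{equation}
Since $R_j\to\infty$, it suffices to show that every polynomial $q$ satisfying
\eqref{eq:hyp} also satisfies
\begin{equation}\label{eq:ind}
\|q\|_{LR_j}\le L^{7N_j/2}\qquad\text{for all }j\ge1 .
\end{equation}
For fixed $q$, the left side grows at most polynomially in $N_j$, because
$R_j\le N_j^2$. So \eqref{eq:ind} holds for all large $j$, and we argue by
downward induction. Assume it for $j+1$, and write $N=N_{j+1}$ and $R=R_{j+1}$.

\emph{Step 1: truncation.}
Let $q_l$ be the homogeneous part of $q$ of degree $l$, and put
$\tilde q=\sum_{l\le7N/2}q_l$. Cauchy's estimate gives
$\|q_l\|_R\le L^{-l}\|q\|_{LR}\le L^{7N/2-l}$. Hence
\begin{equation}\label{eq:trunc}
\|q-\tilde q\|_R\le2 .
\end{equation}

\emph{Step 2: values on $Y_{j+1}$.}
Let $y\in Y_{j+1}$. By \eqref{eq:hyp}, some $y'$ with
$|y'-y|\le\varepsilon_{j+1}$ satisfies $|q(y')|\le W(|y|)^3P_{j+1}(|y|)$. By
Cauchy's estimate, the partial derivatives of $q$ are bounded by $L^{7N/2}$ for
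$|z|\le R+1$. So $|q(y)-q(y')|\le1$, and \eqref{eq:trunc} gives
\[
|\tilde q(y)|\le4W(|y|)^3P_{j+1}(|y|)
=4A^{N_1+\cdots+N_j}\,U_{j+1}(|y|)\,|y|^{-m-1}.
\]
By \eqref{eq:Y},
\begin{equation}\label{eq:vals}
\sum_{y\in Y_{j+1}}\frac{|\tilde q(y)|}{U_{j+1}(|y|)}\le4A^{1+N_1+\cdots+N_j}.
\end{equation}

\emph{Step 3: sampling.}
Put $\rho=LR_j$. By \eqref{eq:N1},
\[
T_{U_{j+1}}(\rho)=T_{U_j}(\rho)+\frac{3N_j}{LR_j}\le\frac{4\delta_j}L
=\frac{4N}{\Lambda R}.
\]
Therefore
$\deg\tilde q+3mR\,T_{U_{j+1}}(\rho)\le\frac72N+\frac{12}{25}N<4N$. Also,
\[
N\rho/R=\Lambda N_j,\qquad U_{j+1}(3\rho)=U_j(3LR_j)\,(3L)^{3N_j}.
\]
Lemma~\ref{lem:samp} and \eqref{eq:vals} now give
\[
\|\tilde q\|_\rho\le4A^{2+N_1+\cdots+N_{j-1}}\,U_j(3LR_j)\,(BL^3)^{N_j},
\]
which is also true if $\tilde q=0$. Since $\rho\le R$, we may add
\eqref{eq:trunc}. By \eqref{eq:N2} and $2B=L^{1/2}$,
\[
\|q\|_{LR_j}\le(2BL^3)^{N_j}=L^{7N_j/2}.
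\]
This completes the induction and the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Ultradeterminate measures}\label{sc:ultra}

We next show that the degree restriction in Theorem~\ref{thm:pos}(ii) cannot be
raised to the next even degree, even for totally determinate measures with a
smooth density. On the line, by contrast, a determinate measure that is not
discrete is totally determinate \cite{BD}, so Remark~\ref{rem:one} applies to it.

\begin{theorem}\label{thm:ultra}
Let $m\ge2$ and $k\in\N$. There is a totally determinate measure $\nu$ with a
positive $C^\infty$ density on $\R^m$ such that $\R[y]$ is dense in $L^2(w^k\nu)$
and $w^{k+1}\nu$ has bounded evaluations. Consequently:
\begin{enumerate}[(i)]
\item if $\deg_yg\le2k$ and $\QM[g,\nu]$ is archimedean, then $\QM[g,\nu]$
contains every polynomial positive on $K$;
\item this conclusion fails for the tuple $g^{[k]}$ in \eqref{eq:gk}, which has
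degree $2k+2$ in $y$.
\end{enumerate}
For $k\ge1$ the measure $\nu$ is ultradeterminate.
\end{theorem}

The construction alternates between the sets $Z_N$ and the following sets.

\begin{lemma}\label{lem:jet}
Let $m\ge2$ and $b\in\N$. For every sufficiently large $d$ there is a finite set
$Z\subseteq\R^m\setminus\{0\}$ with two properties. No nonzero polynomial in
$\R[y]_d$ vanishes on $Z$. For each $|\alpha|\le b$, some
$E_\alpha\in\R[y]_{d+1}$ vanishes on $Z$ and equals $y^\alpha$ plus terms of degree
greater than $b$.
\end{lemma}

\begin{proof}
Let $V$ be spanned by the monomials of degrees $b+1,\ldots,d+1$. Since $m\ge2$, we
have $\dim V\ge\dim\R[y]_d$ for large $d$. Consider tuples $Z$ of $\dim\R[y]_d$
points. Surjectivity of each of the evaluation maps $\R[y]_d\to\R^Z$ and
$V\to\R^Z$ is a nonempty Zariski open condition. Choose $Z$ satisfying both and
avoiding the origin. To obtain $E_\alpha$, subtract from $y^\alpha$ an element of
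$V$ that agrees with it on $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ultra}]
We construct a totally determinate $\theta$ with a positive $C^\infty$ density and
bounded evaluations, such that $\R[y]$ is dense in $L^2(w^{-1}\theta)$. Then
$\nu=w^{-k-1}\theta$ has the stated properties. Assertion (i) follows from
Theorem~\ref{thm:pos}(ii), and (ii) from Example~\ref{ex:g} with $\kappa=k+1$.

Take a countable family of compactly supported continuous functions that is
dense in $C_0(\R^m)$. List it as $\varphi_1,\varphi_2,\ldots$, with each member
occurring at infinitely many even and infinitely many odd indices. Put
$\theta_0=\nu_0$ and $d_0=0$. We construct integers $d_j>d_{j-1}$, polynomials $p_j$,
and measures $\theta_j=\theta_{j-1}+\eta_j$, where $\eta_j$ has a $C^\infty$ density
with compact support in $\{|y|>j\}$. Put
\[
e_j=\begin{cases}(p_j-\varphi_j)^2/w, & j\text{ even},\\
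(p_j-\varphi_j^2)\,w^j, & j\text{ odd}.\end{cases}
\]
We require the following at stage $j$:
\begin{enumerate}[(1)]
\item $\int q^2\dd\theta_j>\sum_\alpha|\alpha|!\,q_\alpha^2$ for all nonzero
$q\in\R[y]_{d_j}$;
\item $\int w^{d_{j-1}}\dd\eta_j<2^{-j}$, and $\int e_i\dd\theta_j<1/i$ for
$1\le i<j$;
\item $0\le e_j\le C_jw^{d_j}$ for some constant $C_j$, and
$\int e_j\dd\theta_j<1/j$.
\end{enumerate}
Condition (1) holds for $j=0$, because $\nu_0$ has mass $\pi^{m/2}>1$.

\emph{Conditions (1) and (2).}
Write $d=d_{j-1}$. Suppose that $d_j>d$, and that $Z\subseteq\R^m\setminus\{0\}$ is
a finite set on which no nonzero element of $\R[y]_{d_j}$ vanishes. For $R\ge1$, let
$\eta^R$ put mass $R^{-2d-1}$ at each point of $RZ$. By equivalence of norms, there
is $c>0$, independent of $R$, such that
\[
\int q^2\dd\eta^R\ge c\sum_\alpha R^{2|\alpha|-2d-1}q_\alpha^2
\ge cR\sum_{|\alpha|>d}q_\alpha^2\qquad(q\in\R[y]_{d_j}).
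\]
The quadratic form $\int q^2\dd\theta_{j-1}-\sum|\alpha|!\,q_\alpha^2$ is positive
definite on $\R[y]_d$. Taking a Schur complement, we see that (1) holds for
$\theta_{j-1}+\eta^R$ when $R$ is large. Moreover, $\int w^d\dd\eta^R=O(1/R)$ and
$e_i\le C_iw^d$ for $i<j$. So (2) also holds for large $R$.

It remains to choose $d_j$, $Z$ and $p_j$ so that (3) holds for large $R$. The
Hermite functions span a dense subspace of $C_0(\R^m)$. Hence, for each
$\varepsilon>0$, there is a polynomial $h$ with
\begin{equation}\label{eq:herm}
|h-\varphi_j|\le\varepsilon e^{\|y\|^2/4}\quad\text{on }\R^m .
\end{equation}
Note that $\theta_{j-1}$ integrates $w^je^{\|y\|^2/2}$.

\emph{Condition (3) for even $j$.}
By \eqref{eq:herm}, choose a polynomial $u$ with
$\int(u-\varphi_j)^2\dd\theta_{j-1}<1/j$. Fix $b\ge\deg u$, take $d_j>d$ and $Z$ from
Lemma~\ref{lem:jet}, and put
\[
p_j(y)=\sum_{|\alpha|\le b}u_\alpha R^{|\alpha|}E_\alpha(y/R).
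\]
This polynomial has degree at most $d_j+1$, vanishes on $RZ$, and tends to $u$
coefficientwise as $R\to\infty$. For large $R$ the function $\varphi_j$ also vanishes
on $RZ$. Then $\int e_j\dd\eta^R=0$, and (3) follows.

\emph{Condition (3) for odd $j$.}
Take $u=h^2+\varepsilon'$, choosing first $\varepsilon'>0$ and then the
$\varepsilon$ of \eqref{eq:herm} small. We obtain $u>\varphi_j^2$ on $\R^m$ and
$\int(u-\varphi_j^2)w^j\dd\theta_{j-1}<1/j$. Choose an odd $N$ such that $d_j=4N-1$
satisfies $d_j>d$ and
\[
\deg u+6N+2j\le2d_j .
\]
The set $Z=Z_N$ is admissible by Lemma~\ref{lem:rob}(b),(c). Put
$p_j(y)=u(y)H_N(y/R)$. This polynomial is nonnegative, vanishes on $RZ$, and tends
to $u$ coefficientwise. For large $R$ it exceeds $\varphi_j^2$ on the compact support
of $\varphi_j$, so $e_j\ge0$ everywhere. Again $\int e_j\dd\eta^R=0$ for large $R$,
and (3) follows.

Fix a large $R$ with $RZ\subseteq\{|y|>j\}$. The conditions on $\eta^R$ consist of
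finitely many strict inequalities and the positive definiteness of one finite
matrix. They persist when each atom is replaced by a sufficiently narrow smooth
bump of the same mass. This defines $\eta_j$.

\emph{The limit.}
Let $\theta=\nu_0+\sum_j\eta_j$. It has a positive $C^\infty$ density, and its
moments are finite by (2). By (1) and the Cauchy--Schwarz inequality,
\[
q(y)^2\le\Big(\sum_\alpha\frac{|y|^{2|\alpha|}}{|\alpha|!}\Big)\int q^2\dd\theta
\qquad(q\in\R[y]),
\]
so $\theta$ has bounded evaluations. Monotone convergence gives
$\int e_j\dd\theta\le1/j$ for every $j$. The even indices show that $\R[y]$ is dense
in $L^2(w^{-1}\theta)$. Finally, let $\mu$ have the moments of $w^l\theta$, where
$l\in\N$. For odd $j\ge l$,
\[
\int\varphi_j^2\dd\mu\le\int p_j\dd\mu=\int p_jw^l\dd\theta
\le\int\varphi_j^2w^l\dd\theta+\frac1j .
\]
By the choice of the $\varphi_j$, this implies $\mu\le w^l\theta$. The masses agree,
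so $\mu=w^l\theta$. Thus $\theta$ is totally determinate.
\end{proof}

\section{Moment problems and semi-infinite optimization}\label{sc:mom}

The localizing matrix conditions in \cite[Section~4]{HKN} say that the Riesz
functional of a multisequence is nonnegative on $\QM[g,\nu]$. For the problem
$f_{\min}=\min_{x\in K}f(x)$, the bound $\gamma_k$ of \cite[Section~5]{HKN} is the
infimum of the values at $f$ of the normalized functionals that satisfy the $k$th
truncation of these conditions. For our measure, both constructions fail on a
whole class of constraints.

\begin{corollary}\label{cor:mom}
Let $\nu$ be the measure of Theorem~\ref{thm:main}. Suppose that
Assumption~\ref{ass:coer} holds with $\kappa=0$ at a boundary point $x^*$ of $K$.
\begin{enumerate}[(i)]
\item Some multisequence satisfies all the localizing matrix conditions and has
a moment matrix of rank one, but has no representing measure supported in $K$.
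\item If $x^*$ minimizes $f$ on $K$ and $\nabla f(x^*)\ne0$, then
$\sup_k\gamma_k<f_{\min}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:obs}, evaluation at any $\hat x$ near $x^*$ is nonnegative
on $\QM[g,\nu]$. Its multisequence $(\hat x^\alpha)_\alpha$ has a moment matrix of
rank one. Every representing measure has mean $\hat x$ and variance zero, so it is
the unit mass at $\hat x$. Choose $\hat x\notin K$ for (i), and
$f(\hat x)<f(x^*)$ for (ii).
\end{proof}

\begin{remark}
Theorem~\ref{thm:pos}(i) repairs the hierarchy. Let $\gamma_k'$ be the supremum of
the $\gamma$ for which $f-\gamma$ has the form \eqref{eq:cert}, with polynomials
$\tau_j$ of degree at most $2k$ such that each $w^k\tau_j$ is SOS. This is a
semidefinite program whose data involve only finitely many moments of $\nu$. If
$\nu$ is totally determinate, $K\ne\varnothing$ and $\QM[g,\nu]$ is archimedean,
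then $\gamma_k'\to f_{\min}$. By Theorem~\ref{thm:main}, the exponent of $w$ cannot
in general be kept bounded.
\end{remark}

\section{Conclusions and Discussions}\label{sc:con}

Total determinacy is enough for an archimedean Positivstellensatz with universal
quantifiers when the multipliers are nonnegative polynomials. With at least two
quantified variables it is not enough for SOS multipliers. Even among totally
determinate measures with a smooth positive density on $\R^m$, Carleman's
condition describes exactly the log-convex moment bounds that guarantee SOS
certificates (Corollary~\ref{cor:sharp}). Density of the polynomials in one fixed
space $L^2(w^k\nu)$ does not guarantee them either (Theorem~\ref{thm:ultra}).

Several questions remain. The proof of Theorem~\ref{thm:ultra} gives no control of
the moments. Can its conclusion be achieved under every moment bound allowed in
Theorem~\ref{thm:main}? Our measures have support $\R^m$. For which other
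quantifier sets, for instance $\mathbb Z^m$, can SOS and nonnegative multipliers
behave differently, and at what moment growth? Finally, how fast must $r$ grow, as
$\varepsilon\to0$, for $\varepsilon-x$ to lie in the module $\QM^{(r)}[g,\nu]$ of
Theorem~\ref{thm:main}?

\begin{thebibliography}{99}

\bibitem{BD} C.~Berg and A.~J.~Dur\'an, The index of determinacy for measures and
the $\ell^2$-norm of orthonormal polynomials, \emph{Trans. Amer. Math. Soc.} 347
(1995), 2795--2811.

\bibitem{BT} C.~Berg and M.~Thill, Rotation invariant moment problems,
\emph{Acta Math.} 167 (1991), 207--227.

\bibitem{CLR} M.-D.~Choi, T.-Y.~Lam and B.~Reznick, Real zeros of positive
semidefinite forms.~I, \emph{Math. Z.} 171 (1980), 1--26.

\bibitem{Fug} B.~Fuglede, The multidimensional moment problem,
\emph{Expo. Math.} 1 (1983), 47--65.

\bibitem{GW} F.~Guo and J.~Wang, Positivstellens\"atze for polynomial matrices with
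universal quantifiers, arXiv:2501.03470.

\bibitem{HKN} X.~Hu, I.~Klep and J.~Nie, Positivstellens\"atze and moment problems
with universal quantifiers, arXiv preprint, 2024.

\bibitem{Jac} T.~Jacobi, A representation theorem for certain partially ordered
commutative rings, \emph{Math. Z.} 237 (2001), 259--273.

\bibitem{Koo} P.~Koosis, \emph{The Logarithmic Integral I}, Cambridge University
Press, 1988.

\bibitem{Las} J.~B.~Lasserre, A new look at nonnegativity on closed sets and
polynomial optimization, \emph{SIAM J. Optim.} 21 (2011), 864--885.

\bibitem{Mar} M.~Marshall, \emph{Positive Polynomials and Sums of Squares},
American Mathematical Society, 2008.

\bibitem{PS} M.~Putinar and K.~Schm\"udgen, Multivariate determinateness,
\emph{Indiana Univ. Math. J.} 57 (2008); arXiv:0810.0840.

\bibitem{Rez} B.~Reznick, Uniform denominators in Hilbert's seventeenth problem,
\emph{Math. Z.} 220 (1995), 75--97.

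\bibitem{Rob} R.~M.~Robinson, Some definite polynomials which are not sums of
squares of real polynomials, in \emph{Selected Questions of Algebra and Logic},
Nauka, Novosibirsk, 1973, 264--282.

\bibitem{Sch} K.~Schm\"udgen, \emph{The Moment Problem}, Springer, 2017.

\bibitem{SW} L.~Slot and M.~Wiedmer, Nonconvergence of a sum-of-squares hierarchy
for global polynomial optimization based on push-forward measures,
arXiv:2404.09710.

\end{thebibliography}

\end{document}
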